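# How Many Correct Answers Does It Take to Separate Mitigation from Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser showed that *defense by detection* (DbD) and *defense by mitigation* (DbM) are equivalent when every input has one valid answer. They separated the two notions on a generative task with superpolynomially many valid answers. We determine what happens in between.

Suppose that inputs have at most $L$ valid answers, and that $m(a)$ samples suffice to mitigate an attacker holding $a$ samples. We show that detection is then possible at the cost of *composing $m$ with itself* about $(L-1)/\tau$ times, where $\tau$ is an explicit function of the batch size and the error tolerances. If one-way functions exist, this number of compositions is necessary. For $m(a)=\rho a$ and constant tolerances, the worst-case price of detection over mitigation is $\Theta(\rho^{\lfloor (L-1)/\tau\rfloor})$ whenever $(L-1)/\tau$ is not an integer.

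Two answers already give a superpolynomial separation. We exhibit one for a task with *binary labels*, in which some inputs accept both labels. The task exists unconditionally, and one-way functions suffice to make it efficient.

## 1 Introduction

A trainer who publishes a model can respond to adversarial inputs in two ways. It can keep the model's answers and flag the inputs on which they may be wrong. Or it can replace those answers by new ones, computed from information that the attacker has not seen. Gluch and Goldwasser [2025] formalized these options as detection and mitigation.

For classification, they turn a mitigator into a detector by comparing its answer with the model's. This test breaks down for generation, where two answers can differ and both be right. They prove that no other test works for a particular generative task, built from identity-based fully homomorphic encryption, zk-SNARKs and signatures. In that task an input can be answered by any of superpolynomially many ciphertexts.

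These results concern the two extreme values of one parameter, the number of valid answers. This suggests two questions:

(1) How many valid answers are needed to **separate** mitigation from detection?

(2) With a given number of valid answers, what is the **price** of turning mitigation into detection?

### Our Contributions

The answer to the first question is two. Theorem 2 gives a task with labels in $\{0,1\}$ that has a DbM of linear sample cost and no DbD of polynomial sample cost. The attacker needs one sample and black-box queries to the model. So the separation requires no long outputs and no public-key cryptography.

For the second question, Theorem 1 gives a black-box reduction from mitigation to detection for every task with $L$ valid answers on average. Theorem 3 shows that the reduction is optimal, for every batch size and every growth rate $m(a)>a$ of the mitigation cost.

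For example, consider batches of one input and failure probability $\delta$, and suppose that mitigation needs $\rho$ times as many samples as the attacker holds. The worst-case price of detection is then a further factor of order
$$\rho^{\lfloor (L-1)(1-\delta)/\delta\rfloor}.$$
For classification the exponent is $0$. For two answers and $\delta=0.03$, it is $32$.

The lower bounds concern samples rather than running time, and their tasks are constructed for the purpose. The reduction applies to arbitrary tasks.

## 2 Technical Overview

A *mitigator* is a privately trained predictor that an attacker with a given number of samples cannot fool. Let $\tau$ be the fraction of natural inputs that a detector can afford to leave unchecked. It equals $\delta/(1-\delta)$ for single inputs and tends to the error tolerance $\epsilon$ for large batches.

**(Theorem)** *With $L$ valid answers, $t>(L-1)/\tau$ nested mitigators yield a detector.*

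*Sketch.* Train an accurate model $g_0$ and mitigators $g_1,\dots,g_t$, each secure against an attacker who holds any earlier one. Publish some $g_i$, and trust its answer if a *later* mitigator gives the same answer. This is sound because the later mitigators cannot be fooled.

On a natural input, the sequence $g_0(x),\dots,g_t(x)$ takes at most $L$ values. Hence at most $L-1$ positions before the final one hold the last occurrence of a value. Some $g_i$ is therefore unconfirmed on at most an $(L-1)/t$ fraction of natural inputs, and we publish that one. ∎

**(Theorem)** *In general, $T<(L-1)/\tau$ nested mitigators do not suffice.*

*Sketch.* The task has secrets $k_0,k_1,\dots$, each more expensive to learn than the last. An input can be answered using $k_0$ or one of $L-1$ other secrets that it names. An attacker who knows $k_{s-1}$ can invisibly alter an input that names $k_s$, so that the answers below level $s$ become invalid.

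Each of the levels $1,\dots,T$ is named by an $(L-1)/T$ fraction of the inputs, which is too many to reject. So a model that uses $k_{s-1}$ must also use a secret of level at least $s$. Using that secret reveals it, and the argument repeats up to level $T$. A private mitigator reveals nothing, so it needs to stay only one level ahead of the attacker. ∎

For binary labels, the answer of level $s$ is a single parity of $k_s$. A model that computes these parities reliably still reveals $k_s$.

## 3 Related Work

**Detection and mitigation.** The closest work is Gluch and Goldwasser [2025]. Their comparison test is the case $t=1$ of our detector. We also borrow their ideas of hardness levels, of using a model's outputs against it, and of hiding an attack under encryption. The last of these appears earlier in Głuch et al. [2024].

A later version of their paper [Gluch et al., 2026] uses modified definitions. It adds a running-time separation and a dichotomy for classification, and its separations again use generative tasks and fully homomorphic encryption. Tramèr [2022] relates detection to robust classification under bounded perturbations. Goldwasser et al. [2020] use disagreement between classifiers to abstain on arbitrary test inputs. We know of no earlier bound on the price of detection in terms of the number of valid answers.

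**Multiple correct answers.** Learnability with several correct answers is studied by Joshi et al. [2025], Pour et al. [2026] and Hanneke et al. [2026]. Algorithms whose independent runs fall in a short list are studied by Goldreich [2019] and Dixon et al. [2023], and agreement between sampled answers is used to detect hallucinations [Manakul et al., 2023]. In our setting, independent runs of equal strength do not suffice, because publishing one can enable an attack on the others.

## 4 Preliminaries

The security parameter is $n$, and all statements are for sufficiently large $n$. Parameters of constructions are efficiently computable functions of $n$. We assume that $\epsilon,\delta\in(0,\frac12)$, and that $1/\delta$ and the batch size $q$ are polynomially bounded.

A *learning task* gives, for each $n$, a distribution over pairs $(\mathcal D,h)$. Here $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$, and $h:\mathcal X\times\mathcal Y\to\{0,1\}$ is the error oracle. The set of valid answers
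$$\mathsf{Val}(x)=\{y:h(x,y)=0\}$$
is assumed nonempty. The parties know the task and access the drawn pair only through independent samples from $\mathcal D$. All probabilities include the draw of $(\mathcal D,h)$. Inputs drawn from the marginal $\mathcal D_{\mathcal X}$ are called *natural*.

A task is *efficient* if, given a key generated in polynomial time, one can sample $\mathcal D$ and compute $h$ in polynomial time.

A model $f$ is a polynomial-size, possibly randomized circuit. It is applied independently to each input of a batch. We write $\mathsf{err}(f)=\Pr_{x\sim\mathcal D_{\mathcal X}}[f(x)\notin\mathsf{Val}(x)]$ and $\mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_i h(x_i,y_i)$.

## 5 Formal Definitions

**Definition 1 (DbD and DbM, after Gluch and Goldwasser).** A polynomial-time trainer publishes a model $f$ and keeps a private state. Given that state and a batch $\mathbf x\in\mathcal X^q$, a polynomial-time defender outputs answers $\mathbf y$ and a flag $b$. The pair is a *$(q,\epsilon,\delta)$-DbM against $a$ samples* if it satisfies:

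- **Correctness.** $\Pr[\mathsf{err}(f)\le\epsilon]\ge1-\delta$.
- **Completeness.** For $\mathbf x\sim\mathcal D_{\mathcal X}^q$, $\Pr[b=1]\le\delta+\mathsf{negl}(n)$.
- **Soundness.** For every polynomial-size $\mathbf V$ that draws at most $a$ samples, and $\mathbf x\leftarrow\mathbf V(f)$,
$$\Pr[\mathsf{err}(\mathbf x,\mathbf y)>\epsilon\text{ and }b=0]\le\delta+\mathsf{negl}(n).$$

A *DbD* is defined in the same way, except that the defender outputs only $b$, and $\mathbf y=f(\mathbf x)$. The *cost* of a defense is the total number of samples drawn by the trainer and the defender.

The original definition asks for a defense at every admissible $(\epsilon,\delta)$, so impossibility at one choice rules it out.

**Definition 2 (Ambiguity).** A task has *ambiguity at most $L$* if $\mathbb E_{x\sim\mathcal D_{\mathcal X}}|\mathsf{Val}(x)|\le L$ for every $(\mathcal D,h)$ in its support.

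Our reduction needs only this average. The tasks in our lower bounds satisfy $|\mathsf{Val}(x)|\le L$ on every input.

**Definition 3 (Learner and mitigator).** An *$\eta$-learner* is a polynomial-time algorithm that outputs a deterministic model of expected error at most $\eta$.

An *$\eta$-mitigator of cost $m$* takes a budget $a\ge1$, draws at most $m(a)$ samples, and outputs a deterministic circuit $g:\mathcal X\to\mathcal Y\cup\{\bot\}$ in time $\mathsf{poly}(n,a,m(a))$. For every polynomially bounded $a=a(n)$ we require:

- $\Pr[g(x)=\bot]\le\eta$ for natural $x$.
- $\Pr[g(x)\notin\mathsf{Val}(x)\cup\{\bot\}]\le\eta$ whenever $x$ is produced by a polynomial-size attacker that draws at most $a$ samples and does not see $g$.

The function $m$ may also depend on $n$ and $\eta$. A mitigator is essentially the private part of a DbM.

**Fact 1.** *Let $1/\eta$ be polynomially bounded.*

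1. *A $(q_0,\epsilon_0,\eta/2)$-DbM of cost $K$ against $a+q_0-1$ samples, with $\epsilon_0q_0<1$, gives an $\eta$-mitigator for budget $a$ of cost $K+q_0-1$.*
2. *If $\eta\le\epsilon\delta/q$, then an $\eta$-learner using $K_0$ samples and an $\eta$-mitigator of cost $m$ give a $(q,\epsilon,\delta)$-DbM against $a$ samples of cost $K_0+m(a+K_0)$.*

*Proof.* For (1), hardwire the defender's private state, samples and coins, together with $q_0-1$ natural inputs. On input $x$, complete the batch with these inputs and return the answer to $x$, or $\bot$ if the batch is flagged. An attacker on the DbM could draw the padding itself, and one wrong answer already exceeds $\epsilon_0$.

For (2), publish the learner's model. Answer with an independent mitigator of budget $a+K_0$, and flag if it ever returns $\bot$. An attacker with that budget can simulate the learner. Soundness and completeness follow by a union bound over the batch, and correctness by Markov's inequality. ∎

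The condition $\epsilon_0q_0<1$ can always be met under the original definition, which allows $\epsilon_0=2^{-n}$.

**Definition 4 (Tolerance).** Let $B(p)=\Pr[\mathrm{Bin}(q,p)>\epsilon q]$. The *tolerance* $\tau=\tau(q,\epsilon,\delta)\in(0,1)$ is the unique solution of
$$(1-\delta)B(\tau)=\delta.$$

The function $B$ increases strictly from $0$ to $1$. Coupling the $q$ trials shows that it is $q$-Lipschitz.

## 6 Mitigation vs. Detection for Few Answers

**Theorem 1.** *Let a task have ambiguity at most $L$. Let $t\ge\max(1,L-1)$ be an integer and let $\gamma>0$ satisfy*
$$(1-\delta)\,B\!\left(\frac{L-1}{t}\right)\le\delta-\gamma.$$
*Put $\sigma=\gamma/(8q)$ and $\eta=\gamma\epsilon\sigma/(8(t+1)^2)$. Suppose that the task has an $\eta$-learner using $K_0$ samples and an $\eta$-mitigator of cost $m$. For $a\ge1$, define*
$$K_j=m\Big(a+\max_{i<j}K_i\Big),\qquad j=1,\dots,t.$$
*If $a$, $t$, $1/\epsilon$, $1/\gamma$ and $\max_jK_j$ are polynomially bounded, then there is a $(q,\epsilon,\delta)$-DbD against $a$ samples of cost*
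$$K_0+K_1+\dots+K_t+O\big(q^2\gamma^{-2}\log(t/\gamma)\big).$$

*Proof.* Write $p=(L-1)/t$.

**Definition of the DbD.** Using independent samples, the trainer runs the learner to obtain $g_0$. For $j=1,\dots,t$, it runs the mitigator with budget $a+\max_{i<j}K_i$ to obtain $g_j$.

For $0\le i<t$, call $x$ *$i$-confirmed* if $g_i(x)=g_j(x)\ne\bot$ for some $j>i$. Let $\mu_i$ be the probability that a natural input is not $i$-confirmed.

The trainer estimates every $\mu_i$ on $\lceil\sigma^{-2}\ln(16t/\gamma)\rceil$ fresh inputs and selects an index $i^*$ with the smallest estimate. It publishes $f=g_{i^*}$, with $\bot$ replaced by a fixed answer. Its private state consists of $i^*$ and all the circuits.

A batch is *suspicious* if more than $\epsilon q$ of its inputs are not $i^*$-confirmed. The detector flags a suspicious batch with probability $1-\delta+\gamma/4$ and accepts every other batch.

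**Correctness.** Let $\beta$ be the natural probability of the set of inputs on which some $g_j$ fails to return a valid answer. Drawing a natural input is a one-sample attack, so $\mathbb E\beta\le2(t+1)\eta$. By Markov's inequality,
$$\Pr[\beta>\epsilon\sigma]\le\gamma/8.\tag{1}$$
Correctness follows because $\mathsf{err}(f)\le\beta$ and $\gamma\le\delta$.

**Completeness.** Suppose that $g_0(x),\dots,g_t(x)$ are all valid. Consider $g_t(x)$ together with the answers $g_i(x)$ for which $x$ is not $i$-confirmed. These answers are pairwise distinct, so there are at most $|\mathsf{Val}(x)|-1$ such indices $i$. Averaging over $x$ gives
$$\sum_{i<t}\mu_i\le L-1+t\beta.\tag{2}$$

By Hoeffding's inequality, all estimates are within $\sigma$ except with probability $\gamma/8$. Combining this with (1) and (2), we get $\mu_{i^*}\le p+3\sigma$ except with probability $\gamma/4$. A natural batch is therefore suspicious with probability at most
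$$B(p)+3q\sigma+\gamma/4=B(p)+5\gamma/8.$$
It is flagged with probability at most $(1-\delta)B(p)+\gamma/4+5\gamma/8\le\delta$.

**Soundness.** The probability that the attacker's batch is suspicious and accepted is at most $\delta-\gamma/4$. If the batch is not suspicious and $f$ makes more than $\epsilon q$ errors, then $f$ errs on a confirmed input. In that case some $g_j$ with $j>i^*$ returns an invalid answer other than $\bot$.

Fix $i<j$ and a coordinate $l$. Consider the attacker that trains $g_i$, runs $\mathbf V$ on the corresponding model, and outputs the $l$-th input. It uses at most $K_i+a$ samples, which is within the budget of $g_j$, and it does not see $g_j$. It therefore makes $g_j$ return an invalid answer other than $\bot$ with probability at most $\eta$. This bound holds for all $(i,j,l)$ simultaneously, by applying Definition 3 to the worst triple for each $n$.

A union bound over all triples covers whichever $i^*$ is selected. It contributes at most $(t+1)^2q\eta\le\gamma/4$, so the soundness error is at most $\delta$. ∎

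**Remark 1.** If $m(a)\le a/2+A$, then every $K_j$ is at most $\max(K_0,a+2A)$. So a mitigator that is cheaper than its attacker yields detection at polynomial cost, even with polynomially many answers.

**Remark 2.** The proof also covers some large answer sets. If validity is preserved by an efficiently testable equivalence relation, such as a notion of paraphrase, then $L$ need only count equivalence classes. If every $\mathsf{Val}(x)$ is an affine space over $\mathbb F_2$ of dimension at most $L-1$, confirm an answer when it lies in the affine span of the later answers. Each unconfirmed index increases the dimension of that span, so (2) still holds.

## 7 Learning Tasks $\mathbb L^{\mathsf{bin}}$ and $\mathbb L^{\mathsf{list}}$

In both tasks an input contains a nonce $r$ and a string $c$. Its *hidden message* is $c\oplus G(r)$, for a secret function $G$. Natural inputs have $c=G(r)$, so anyone holding a sample can insert a message by XORing it into $c$.

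**Defining $\mathbb L^{\mathsf{bin}}$.** Fix $T\le n$ with $T=\omega(\log n)$. Draw independent uniform keys $k_0,\dots,k_T\in\mathbb F_2^n$ and a random function $G:\{0,1\}^n\to\{0,1\}^{n+1}$.

A sample has input $x=(s,\theta,u,r,G(r))$. The *level* $s$ is uniform in $\{0,\dots,T\}$, the bit $\theta$ equals $1$ with probability $2^{-s}$, and $u,r$ are uniform $n$-bit strings. The label is $\langle k_s,u\rangle$ if $\theta=1$ and $\langle k_0,u\rangle$ otherwise.

For an arbitrary input $x=(s,\theta,u,r,c)$, set
$$\mathsf{Val}(x)=\begin{cases}\{\langle k_s,u\rangle\}&\text{if }s\ge1\text{ and }c\oplus G(r)=1\|k_{s-1},\\ \{\langle k_0,u\rangle,\langle k_s,u\rangle\}&\text{otherwise.}\end{cases}$$

**Defining $\mathbb L^{\mathsf{list}}$.** Fix integers $L\ge2$ and $T\ge L-1$, and a nondecreasing integer function $m$ with $m(a)>a$. Put $d_0=1$ and $d_j=m(d_{j-1})$, and assume that $d_{T+1}$ is polynomially bounded. Let $\varphi$ be a one-way function and $G_\kappa$ a pseudorandom function. Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$.

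Draw independent uniform $k_0,\dots,k_{T+1},\kappa\in\mathbb F_{2^n}$. For $1\le j\le T+1$, draw a uniform polynomial $P_j$ of degree less than $d_j$ with $P_j(0)=k_j$. Likewise draw $P_*$ of degree less than $d_{T+1}$ with $P_*(0)=\kappa$. Let
$$z(r)=\big(\varphi(k_0),\dots,\varphi(k_T),\;P_1(r),\dots,P_{T+1}(r),\;P_*(r)\big).$$

For $w\in\{1,\dots,T\}$, the *window* $W_w$ consists of the $L-1$ cyclically consecutive elements of $\{1,\dots,T\}$ starting at $w$. Each element lies in $W_w$ for exactly $L-1$ values of $w$.

A sample has input $(w,r,z(r),G_\kappa(r))$ and label $k_0$, where $w$ is uniform and $r$ is a uniform nonzero field element.

For an arbitrary input $x=(w,r,z,c)$, parse $c\oplus G_\kappa(r)$ as an integer $s$ of $\lceil\log_2(T+2)\rceil$ bits followed by $v\in\{0,1\}^n$. Say that $x$ is *armed at $s$* if $1\le s\le T+1$ and $\varphi(v)=\varphi(k_{s-1})$. Set
$$\mathsf{Val}(x)=\begin{cases}\{k_j:j\in W_w,\ j\ge s\}&\text{if }x\text{ is armed at }s\in W_w,\\ \{k_{T+1}\}&\text{if }x\text{ is armed at }T+1,\\ \{k_0\}\cup\{k_j:j\in W_w\}&\text{otherwise.}\end{cases}$$

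This task is efficient, and each input has between $1$ and $L$ valid answers. In both tasks natural inputs have hidden message zero, so all sample labels are valid.

## 8 Main Results

### 8.1 Two answers suffice

**Theorem 2.** *The binary task $\mathbb L^{\mathsf{bin}}$ has the following properties.*

- *For every polynomially bounded $K\ge8n(T+1)$ and all $q,\epsilon,\delta$, there is a $(q,\epsilon,\delta)$-DbM of cost $K$ against $K/32$ samples. It never flags, and it draws no samples after training.*
- *If $\epsilon+2\delta\le\frac1{10(T+1)}$, there is no $(q,\epsilon,\delta)$-DbD of polynomial cost against $q$ samples. If also $\epsilon q<1$, there is none against one sample.*

*If one-way functions exist, the same holds for an efficient binary task.*

Taking $\epsilon=2^{-n}$ and $\delta=1/(30(T+1))$ gives a one-sample attack for every polynomial batch size.

*Proof.* The two items are Lemmas 1 and 2 below. To make the task efficient, replace $G$ by a pseudorandom function. Lemma 1 holds for every fixed $G$. The completeness and attack experiments of Lemma 2, including the evaluation of $h$, are polynomial-size computations with oracle access to $G$. Their probabilities therefore change only negligibly. ∎

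**Lemma 1 (DbM exists for $\mathbb L^{\mathsf{bin}}$).** *The first item of Theorem 2 holds. Moreover, for every inverse polynomial $\eta$, the task has an $\eta$-mitigator of cost $32a+8n(T+1)$.*

*Proof.* A sample with $(s,\theta)=(j,1)$ gives a uniformly random linear equation in $k_j$. Such samples occur with probability $\lambda_j=2^{-j}/(T+1)$. Let $J$ be the largest integer with $K\lambda_J\ge4n$. Then $1\le J<T$ and $K\lambda_J<8n$.

For each $j\le J$, the trainer obtains at least $2n$ equations in $k_j$, except with probability $e^{-n/2}$ by the Chernoff bound. These determine $k_j$ except with probability $2^{-n}$.

The trainer publishes $f(x)=\langle k_0,u\rangle$, which has error zero. The defender answers $\langle k_s,u\rangle$ if $s\le J$ and $\langle k_0,u\rangle$ otherwise. Its answer can be invalid only if $s>J$ and the hidden message is $1\|k_{s-1}$.

Give the attacker $G$ and $k_0$. For each $j\ge J$, its samples contain fewer than $n/4$ equations in $k_j$ in expectation. They contain at most $n/2$ except with probability $e^{-n/12}$. Conditioned on such a view, $k_j$ is uniform on an affine space of dimension at least $n/2$. Each submitted input specifies one guess for one key, so some guess for a key $k_j$ with $j\ge J$ is right with probability at most $q2^{-n/2}$.

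The private answering rule, trained with $K=32a+8n(T+1)$, is the required mitigator. ∎

**Lemma 2 (DbD does not exist for $\mathbb L^{\mathsf{bin}}$).** *The second item of Theorem 2 holds.*

*Proof.* Let $a=1$ if $\epsilon q<1$, and $a=q$ otherwise. In both cases $\lfloor\epsilon q\rfloor/a\le\epsilon$.

Let $U_s$ be the distribution of a natural input of level $s$, with $c$ replaced by an independent uniform string. Let $U$ be the uniform mixture of the $U_s$. These distributions can be sampled without access to $\mathcal D$.

**Definition of the attack.**

1. For each $s$, compute a guess $\hat k_s$. Its $l$-th bit is the majority of $n$ independent votes $f(x)\oplus f(x')$, where $x\sim U_s$ and $x'$ is obtained by flipping the $l$-th bit of $u$. This is the self-corrector of Blum et al. [1993].
2. Draw $a$ natural inputs. In each one of level $s\ge1$, replace $c$ by $c\oplus(1\|\hat k_{s-1})$.
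3. Submit these inputs, followed by $q-a$ inputs from $U$.

**The model has a vulnerable level.** Let $\alpha_s=\Pr_{x\sim U_s}[f(x)=\langle k_s,u\rangle]$. If $\alpha_s\ge7/8$, then each vote is right with probability at least $3/4$. In that case $\hat k_s=k_s$ except with probability $ne^{-n/8}$.

A trainer with polynomially many samples sees an equation in $k_T$ with probability at most $\mathsf{poly}(n)2^{-T}$, which is negligible. If it sees none, $\hat k_T$ is independent of $k_T$. Thus $\Pr[\hat k_T=k_T]$ is negligible, and hence so is $\Pr[\alpha_T\ge7/8]$.

Except with negligible probability, there is therefore a least $s^*$ with $\alpha_{s^*}<7/8$, and either $s^*=0$ or $\hat k_{s^*-1}=k_{s^*-1}$. In both cases, an input of level $s^*$ from step 2 has $\langle k_{s^*},u\rangle$ as its only valid answer. Let $Z$ count those inputs on which $f$ gives the other label, with $Z=0$ if $s^*$ does not exist.

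**The attack is undetectable.** Except with negligible probability, the nonces in all parties' samples are distinct. Each pad $G(r)$ in step 2 is then uniform and appears nowhere else. So, up to negligible statistical distance, the batch has distribution $U^q$ and is independent of the keys, the guesses, and the samples and coins of the defense.

The same is true of a natural batch. Completeness therefore implies that the attack is flagged with probability at most $\delta+\mathsf{negl}(n)$.

**The attack succeeds.** The same independence gives $\mathbb E[Z/a]\ge\frac1{8(T+1)}-\mathsf{negl}(n)$. Since $Z$ is an integer and $Z\le a$,
$$\Pr[Z>\epsilon q]\ge\mathbb E[Z/a]-\frac{\lfloor\epsilon q\rfloor}{a}\ge\frac1{8(T+1)}-\epsilon-\mathsf{negl}(n).$$
Subtracting the probability of a flag, the attack wins with probability at least $\delta+\frac1{40(T+1)}-\mathsf{negl}(n)$. This contradicts soundness. ∎

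### 8.2 The number of compositions is optimal

**Theorem 3.** *Assume that one-way functions exist, and let $L,T,m$ be as in the definition of $\mathbb L^{\mathsf{list}}$.*

- *The task is learnable with error zero from one sample. For every inverse polynomial $\eta$, it has an $\eta$-mitigator of cost $m$ that never returns $\bot$.*
- *Suppose that, for some inverse polynomial $\gamma$,*
$$(1-\delta)\,B\!\left(\frac{L-1}{T}\right)\ge\delta+\gamma.$$
*Then every $(q,\epsilon,\delta)$-DbD against $q$ samples has cost at least*
$$d_{T+1}-q=\underbrace{m(m(\cdots m}_{T+1}(1)\cdots))-q.$$

*Proof.* The constant model $k_0$ is read off one sample and has error zero. The other claims are Lemmas 3 and 4. ∎

**Lemma 3 (Mitigation for $\mathbb L^{\mathsf{list}}$).** *The mitigator claimed in Theorem 3 exists.*

*Proof.* Given $a\ge1$, let $J$ be the least $j\le T$ with $d_j>a$, or $T+1$ if there is none. Then $J\ge1$ and $d_{J-1}\le a$, so $d_J\le m(a)$. Draw $d_J$ samples. Except with negligible probability their nonces are distinct, and the label and interpolation yield $k_0,\dots,k_J$.

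If $J=T+1$, interpolation also yields $\kappa$. The mitigator can then compute a valid answer to every input.

If $J\le T$, answer $k_j$ for the largest $j\le J$ in $\{0\}\cup W_w$. This answer can be invalid only if the input is armed at some $s\in W_w\cup\{T+1\}$ with $s>j$. The choice of $j$ forces $s>J$. The hidden message then contains a preimage of $\varphi(k_i)$, where $i=s-1\in\{J,\dots,T\}$.

An attacker that produces such an input gives an inverter for $\varphi$. The inverter guesses $i$, uses its challenge as $\varphi(k_i)$, and generates all the other secrets, including $\kappa$. Since $a<d_i$, Fact 2 lets it simulate the values of $P_i$ perfectly by a random function. It decrypts the attacker's input and outputs $v$. The guess loses a factor of at most $T$, so the attacker's success probability is negligible. ∎

**Lemma 4 (Detection is expensive for $\mathbb L^{\mathsf{list}}$).** *The second item of Theorem 3 holds.*

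*Proof.* Put $p=(L-1)/T$ and $R=\lceil2q/\gamma\rceil$. Suppose that, for infinitely many $n$, the defense has cost less than $d_{T+1}-q$, and consider those $n$.

The *rank* of an answer $y$ is the largest $j\le T$ with $\varphi(y)=\varphi(k_j)$, or $-1$ if there is none. Anyone holding a sample can compute ranks.

**Definition of the attack.**

1. Draw $q$ samples. Keep their components $(r_i,z_i,c_i)$ and the label $k_0$.
2. For each $i$, perform $R$ independent rounds. A round evaluates $f(w,r_i,z_i,c)$ for every $w\in\{1,\dots,T\}$, each time with a fresh uniform $c$.
3. Let $v_i$ have the highest rank among these answers and $k_0$. Set $s_i=\operatorname{rank}(v_i)+1$ and $A_i=\{w:\min(s_i,T)\in W_w\}$.
4. Draw $(w_1,\dots,w_q)$ uniformly, conditioned on the event $E$ that $w_i\in A_i$ for more than $\epsilon q$ indices.
5. Submit $x_i=(w_i,r_i,z_i,\,c_i\oplus(s_i\|v_i))$ for $i=1,\dots,q$.

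Every $A_i$ has size $L-1$. So $E$ has probability exactly $B(p)\ge\delta$, whatever the outcome of the earlier steps. Rejection sampling with $\lceil n/\delta\rceil$ trials implements step 4 up to negligible error.

The input $x_i$ is armed at $s_i$. Hence, if $w_i\in A_i$, every valid answer to $x_i$ either has rank greater than that of $v_i$ or equals $k_{T+1}$. Let $\mathsf{Miss}$ be the event that, for every $i$, the answer $f(x_i)$ has neither property. The attack wins whenever $\mathsf{Miss}$ holds and $b=0$.

**Hybrids.** We make three changes, both to the attack experiment and to the completeness experiment.

1. Replace the values of $P_{T+1}$ and $P_*$ by those of random functions. Fewer than $d_{T+1}$ samples are drawn in total, so by Fact 2 the distribution is unchanged. Now $k_{T+1}$ is independent of all parties' views, and $\kappa$ is used only through $G_\kappa$.
2. Replace $G_\kappa$ by a random function. Both $b$ and $\mathsf{Miss}$ can be computed with oracle access to this function, so their joint distribution changes negligibly.
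3. Replace the last component of each submitted input by a fresh uniform string. Unless two nonces collide, each pad is uniform and used only once, so this change is also negligible.

In the resulting experiments, the attack batch differs from a natural batch only in that its windows are conditioned on $E$.

**The probability of a flag.** Fix everything that precedes step 4. Conditioning on $E$ increases the probability of any event by a factor of at most $1/B(p)$. Averaging and using completeness, we obtain
$$\Pr[b=0]\ge1-\frac{\delta}{B(p)}-\mathsf{negl}(n).$$
The hypothesis gives $B(p)\ge(\delta+\gamma)/(1-\delta)$, and in particular $\delta+\gamma\le1-\delta$. Therefore
$$1-\frac{\delta}{B(p)}\ge1-\frac{\delta(1-\delta)}{\delta+\gamma}=\delta+\frac{\gamma(1-\delta)}{\delta+\gamma}\ge\delta+\gamma.$$

**The probability of errors.** In the last hybrid, we may generate the last component of $x_i$ and the answer $f(x_i)$ by performing one extra round of step 2 and selecting its entry at $w_i$. Given the task, $f$, $r_i$ and $z_i$, the maximum ranks of the $R+1$ rounds are independent and identically distributed. The last one strictly exceeds all the others with probability at most $1/(R+1)$. Also, $f(x_i)=k_{T+1}$ with probability at most $2^{-n}$. Thus
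$$\Pr[\neg\mathsf{Miss}]\le\frac q{R+1}+q2^{-n}\le\frac\gamma2+\mathsf{negl}(n).$$

The attack wins with probability at least $\delta+\gamma/2-\mathsf{negl}(n)$, which contradicts soundness. ∎

### 8.3 The price of detection

**Corollary 1 (Exact exponent).** *Fix constants $q,\epsilon,\delta$ and an integer $L\ge2$ such that $(L-1)/\tau$ is not an integer. Let $\eta$ be a sufficiently small constant, and let $\rho=\rho(n)\to\infty$ be a polynomially bounded integer.*

*Consider a task of ambiguity at most $L$ that has an $\eta$-learner using $K_0$ samples and an $\eta$-mitigator of cost $m(a)=\rho a$. Against any polynomially bounded number $a$ of samples, it has a DbM of cost $O(K_1)$, where $K_1=\rho(a+K_0)$, and a DbD of cost*
$$O\big(\rho^{\lfloor(L-1)/\tau\rfloor}\,K_1\big).$$
*If one-way functions exist, this bound is tight up to a constant for some efficient task with $K_0=1$ and $a=q$.*

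*Proof.* The DbM is given by Fact 1. Let $T=\lfloor(L-1)/\tau\rfloor$. Then $T\ge L-1$ and
$$\frac{L-1}{T+1}<\tau<\frac{L-1}{T}.$$
So Theorem 1 with $t=T+1$ and Theorem 3 both apply with a constant $\gamma$. In Theorem 1 we have $K_j\le2\rho K_{j-1}$ for $j\ge2$, which gives cost $O(\rho^TK_1)$. Theorem 3 gives the lower bound $\rho^{T+1}-q=\Omega(\rho^TK_1)$. ∎

If $(L-1)/\tau$ is an integer $I$, the same argument only places the exponent between $I-1$ and $I$.

**Corollary 2 (Threshold for polynomial equivalence).** *Consider tasks of constant ambiguity that have, for every inverse polynomial $\eta$, an $\eta$-mitigator of cost $O(a)+\mathsf{poly}(n)$. Let $1/\epsilon$ be polynomially bounded.*

- *If $\epsilon+\delta=\Omega(1/\log n)$, then every such task has, for a suitable $q$, a $(q,\epsilon,\delta)$-DbD of polynomial cost against any fixed polynomial number of samples.*
- *If $\epsilon+\delta=o(1/\log n)$, then some such task with binary labels has no $(q,\epsilon,\delta)$-DbD of polynomial cost against $q$ samples, for any $q$.*

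*Proof.* For the first item, apply Theorem 1 with $t=\lceil2L/\max(\epsilon,\delta)\rceil$ and $\gamma=\delta/2$. Take $q=1$ if $\delta\ge\epsilon$, and $q=\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ otherwise. In both cases $B((L-1)/t)\le\delta/2$, using Hoeffding's inequality in the second. An $(\eta/2)$-mitigator with budget $1$ serves as the learner. Since $t=O(\log n)$, the cost is $2^{O(t)}\mathsf{poly}(n)=\mathsf{poly}(n)$.

For the second item, use Lemmas 1 and 2 with $T+1=\min\{n,\lfloor1/(10(\epsilon+2\delta))\rfloor\}$. ∎

## 9 Cryptographic Tools

**One-way functions.** A polynomial-time function $\varphi$ is *one-way* if every polynomial-size circuit family, given $\varphi(k)$ for uniform $k\in\{0,1\}^n$, finds a preimage with only negligible probability.

**Pseudorandom functions.** An efficiently computable family $G_\kappa$, with uniform $\kappa\in\{0,1\}^n$, is *pseudorandom* if polynomial-size oracle circuits distinguish it from a random function with only negligible advantage. If one-way functions exist, then such families exist with $n$-bit inputs and any polynomial output length [Goldreich et al., 1986; Håstad et al., 1999].

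**Fact 2 (Shamir [1979]).** *Let $P$ be a uniform polynomial of degree less than $d$ over a finite field, conditioned on $P(0)=k$. Its values at $d$ distinct points determine $k$ in polynomial time. Its values at fewer than $d$ distinct nonzero points are independent and uniform, whatever $k$ is.*
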